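\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\A}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}

\title[Equilibria of entropy-regularized MFGs of optimal stopping]{A Short Proof of Existence of Equilibria in Entropy-Regularized Mean-Field Games of Optimal Stopping}
\author{Claude}
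\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the existence theorem of Dianetti, Dumitrescu, Ferrari and Xu for finite-horizon mean-field games of optimal stopping with entropy regularization. For continuous rewards with growth of order $p$ and a continuous concave entropy, an equilibrium in randomized stopping times exists at every temperature $\lambda\ge0$. The state can be any exogenous continuous process with $p$-integrable supremum, and the filtration need only be right-continuous and separable. The proof uses the monotonicity of the controls in time and Ky Fan's argument from Brouwer's theorem. It needs neither stochastic calculus nor a best-response map, and it also gives subsequential convergence of equilibria as $\lambda\to0$. The original hypotheses allow the entropy to jump at $0$ or $1$. For such an entropy and $\lambda>0$, we show that the theorem is true exactly when the slope is infinite at each jump.
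\end{abstract}
\maketitle

\noindent\textbf{Keywords}: Mean-field games, randomized stopping, singular control, entropy regularization, Ky Fan's inequality.

\smallskip
\noindent\textbf{AMS subject classification}: 91A16, 60G40, 93E20.

\section{Introduction}

In a mean-field game of optimal stopping, each member of a large population decides when to leave. Her reward depends on the distribution $m_t$ of the players still present and on the joint law $\mu$ of exit times and exit positions. With a view to reinforcement learning, Dianetti, Dumitrescu, Ferrari and Xu \cite{DDFX} let the player choose the conditional probability $\xi_t$ of having stopped by time $t$, and add to her reward an entropy term with weight $\lambda\geq 0$. They call the resulting game of singular controls the $\lambda$-SC-MFG. Their main theorem \cite[Theorem 3.6]{DDFX}, on which their stability analysis builds, states that this game has an equilibrium for every $\lambda\ge0$.

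Their proof applies the Kakutani--Fan--Glicksberg theorem to the composition of the consistency map $\Gamma:\xi\mapsto(m,\mu)$ with the best-response correspondence. The range of $\Gamma$ is shown to be compact by It\^o's formula and a compactness theorem for occupation measures \cite[Theorem 2.10]{DLT}. The existence of best responses is taken from singular control theory. Two closed-graph properties are then proved, each with a Koml\'os-type lemma for increasing processes.

\medskip
\textbf{Our contributions.} We prove the theorem without any of these tools (Theorem \ref{thm:existence}). We assume a right-continuous separable filtration, an exogenous continuous state with $p$-integrable supremum, continuous rewards with growth of order $p$, and a continuous concave entropy. Two observations shorten the argument.

First, $\Gamma$ is continuous for the weak $L^2$ topology on controls. Since a control is nondecreasing, $\xi_t$ lies between its averages over $[t-h,t]$ and $[t,t+h]$. Weak convergence in $(\omega,t)$ therefore implies weak convergence in $\omega$ at all but countably many fixed times, and this determines the limits of both $m$ and $\mu$. The dynamics of the state play no role.

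Second, the player's optimization problem need not be solved. The gain from deviating to a \emph{fixed} control is lower semicontinuous in the control of the population. If there were no equilibrium, finitely many deviations would thus be enough to improve on every control, and Brouwer's theorem on a simplex rules this out.

The same semicontinuity gives the stability result \cite[Theorem 3.10]{DDFX} in a few lines (Theorem \ref{thm:stability}). We do not revisit the fictitious play results of \cite{DDFX}.

Our hypotheses on the filtration, the state and the rewards follow from those of \cite{DDFX}. Continuity of the entropy is not listed in \cite[Assumption 2.3]{DDFX}, which permits jumps at $0$ and $1$, but it is used in the proof of \cite[Lemma 3.5]{DDFX} and is assumed in the sequel \cite{DDFX2}. We settle the discontinuous case as well (Theorem \ref{thm:jumps}). For $\lambda>0$, existence still holds if the entropy has infinite slope at each jump, and otherwise it fails for suitable constant rewards. Hence we obtain \cite[Theorem 3.6]{DDFX} for every entropy for which it is true.

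\medskip
\textbf{Related literature.} The ingredients of the proof are classical; our contribution is to show that they suffice. Compactness of randomized stopping times and continuity of expected rewards go back to Baxter and Chacon \cite{BC} and Meyer \cite{Meyer}. Lemmas \ref{lem:compact} and \ref{lem:fixed} below are versions of their results, proved here in full. The weak $L^2$ topology was used for stopping games by Touzi and Vieille \cite{TV} and is also the one in \cite{DDFX}. The closedness argument in Lemma \ref{lem:compact} is the usual one; compare \cite[Lemma 2.4]{CDD}. The deviation gain is the function of Nikaid\^o and Isoda \cite{NI}, and our last step is the standard derivation of Ky Fan's inequality \cite{Fan} from Brouwer's theorem. Balder \cite{Balder} took a related approach, based on Young measures, to games with a continuum of players.

Several existence results are known for stopping games without entropy. Carmona, Delarue and Lacker \cite{CDL} construct weak equilibria with common noise. Like us, they work with a single reward process and use joint continuity of its expectation in the population and the randomized stopping time. Other proofs use occupation measures \cite{BDT,DLT}, weak formulations \cite{PT}, or approximation by non-randomized strategies \cite{FP}. Recently, Cosso, D'Andolfi and Dumitrescu \cite{CDD} combined reflected backward equations with the Kakutani--Fan--Glicksberg theorem. Their players interact through finitely many smooth moments, which may also enter the state dynamics; we do not treat the latter feature. For the regularized game at the generality of \cite{DDFX}, we know of no earlier proof other than the original one.

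\medskip
\textbf{Organization of the paper.} Section \ref{sec:game} describes the game. Section \ref{sec:analysis} contains the proofs of existence and stability. Appendix \ref{sec:jumps} deals with discontinuous entropies.

\subsection{General notation}
Fix $T\in(0,\infty)$, $p\ge1$ and a dimension $d$. For $E=\R^d$ or $E=[0,T]\times\R^d$, we write $\cP_p(E)$ and $\cP_p^{sub}(E)$ for the probability and subprobability measures with finite $p$-th moment. Both carry the $p$-Wasserstein topology. As in \cite{DDFX}, the missing mass of a subprobability is placed at an isolated cemetery point $\partial$. In both spaces,
\begin{equation}\label{eq:wass}
\nu^n\to\nu\quad\Longleftrightarrow\quad \int_E\varphi\,d\nu^n\to\int_E\varphi\,d\nu\ \text{ for all continuous $\varphi$ with }\sup_{z\in E}\frac{|\varphi(z)|}{1+|z|^p}<\infty.
\end{equation}
See \cite[Definition 6.8 and Theorem 6.9]{Villani}; for subprobabilities, subtract from each test function on $E\cup\{\partial\}$ its value at $\partial$. Let $M_p$ be the space of measurable flows $[0,T]\to\cP_p^{sub}(\R^d)$, with convergence in Lebesgue measure, and let $\cM:=M_p\times\cP_p([0,T]\times\R^d)$.

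Apart from \eqref{eq:wass} and basic integration theory, we use two results. A bounded, convex, norm-closed subset of a separable Hilbert space is compact and metrizable in the weak topology \cite[Chapter 3]{Brezis}. A continuous map of a finite-dimensional simplex into itself has a fixed point (Brouwer's theorem).

\section{The entropy-regularized MFG of optimal stopping}\label{sec:game}

\subsection{Data and assumptions}
Let $(\Omega,\cF,\PP)$ be a probability space carrying a filtration $\F=(\cF_t)_{t\in[0,T]}$ and an $\R^d$-valued process $X$. The running and terminal rewards are functions
\[
f:[0,T]\times\R^d\times\cP_p^{sub}(\R^d)\to\R,\qquad g:\R^d\times\cP_p([0,T]\times\R^d)\to\R .
\]

\begin{assumption}\label{ass:data}\leavevmode
\begin{enumerate}
\item $\F$ is right-continuous and $L^2(\Omega,\cF_T,\PP)$ is separable.
\item $X$ has continuous paths and $S:=\sup_{t\le T}|X_t|^p$ is integrable.
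\item $f$ and $g$ are continuous and, for some constant $K$,
\begin{align*}
|f(t,x,m)|&\le K\Big(1+|x|^p+\int|z|^p\,m(dz)\Big),\\
|g(x,\mu)|&\le K\Big(1+|x|^p+\int|z|^p\,\mu(ds,dz)\Big).
\end{align*}
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:entropy}
The entropy $\cE:[0,1]\to\R$ is continuous and concave.
\end{assumption}

The main example is $\cE(z)=-z\log z$. For $\lambda=0$ the choice of $\cE$ is irrelevant.

\begin{remark}
In \cite{DDFX}, $X$ solves a stochastic differential equation with Lipschitz coefficients, driven by a Brownian motion $W$ and started from $x_0\in L^2\cap L^p$, and $\F$ is the right-continuous filtration generated by $(x_0,W)$. Condition (1) holds there because $\sigma(x_0,W)$ is countably generated, and (2) is the standard moment bound. Condition (3) is part of \cite[Assumption 2.1]{DDFX}. We do not need the modulus of continuity of $g$ in $\mu$ that is also required there.
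\end{remark}

\subsection{Singular controls and equilibria}
Let $\A$ be the convex set of $\F$-adapted, nondecreasing, right-continuous processes $\xi:\Omega\times[0,T]\to[0,1]$ with $\xi_T=1$. With the convention $\xi_{0-}=0$, each path defines a probability measure $d\xi$ on $[0,T]$. For $\lambda\ge0$, the profit of $\xi\in\A$ against $(m,\mu)\in\cM$ is
\[
J^\lambda(\xi,m,\mu):=\E\bigg[\int_0^T\big(f(t,X_t,m_t)(1-\xi_t)+\lambda\cE(\xi_t)\big)dt+\int_{[0,T]}g(X_t,\mu)\,d\xi_t\bigg],
\]
whenever the integrals exist. A population using $\xi$ generates the pair $\Gamma(\xi):=(m^\xi,\mu^\xi)$ given by
\[
m^\xi_t(A):=\E\big[\one_A(X_t)(1-\xi_t)\big],\qquad
\mu^\xi(B):=\E\int_{[0,T]}\one_B(t,X_t)\,d\xi_t ,
\]
for Borel sets $A\subset\R^d$ and $B\subset[0,T]\times\R^d$. The spatial $p$-th moments of these measures are at most $\E[S]$. By \eqref{eq:wass} and dominated convergence, $t\mapsto m^\xi_t$ is right-continuous. Thus $\Gamma(\xi)\in\cM$, and
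\begin{equation}\label{eq:dom}
|f(t,X_t,m^\xi_t)|+|g(X_t,\mu^\xi)|\le 2K(1+S+\E[S])\qquad\text{for all }t\in[0,T],\ \xi\in\A .
\end{equation}

\begin{definition}[{\cite[Definition 2.4]{DDFX}}]
A triple $(\xi,m,\mu)\in\A\times\cM$ is an equilibrium of the $\lambda$-SC-MFG if $(m,\mu)=\Gamma(\xi)$ and $\xi$ maximizes $J^\lambda(\cdot,m,\mu)$ over $\A$.
\end{definition}

\subsection{The gain from a deviation}
For $\eta\in\A$ and a left-continuous real process $Y$, not necessarily adapted, with $\|Y\|:=\E[\sup_{t\le T}|Y_t|]<\infty$, put
\[
\langle Y,\eta\rangle:=\E\int_{[0,T]}Y_t\,d\eta_t,\qquad H(\eta):=\E\int_0^T\cE(\eta_t)\,dt .
\]
Note that $|\langle Y,\eta\rangle|\le\|Y\|$. When the population uses $\xi$, stopping at time $t$ earns
\[
Y^\xi_t:=\int_0^tf(s,X_s,m_s^\xi)\,ds+g(X_t,\mu^\xi).
\]
By \eqref{eq:dom}, this process is continuous and $\|Y^\xi\|<\infty$. Since $d\eta$ gives mass $1-\eta_s$ to $(s,T]$, Fubini's theorem yields $J^\lambda(\eta,\Gamma(\xi))=\langle Y^\xi,\eta\rangle+\lambda H(\eta)$. A player who deviates from $\xi$ to $\eta$ therefore gains
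\begin{equation}\label{eq:gain}
G^\lambda(\xi,\eta):=\langle Y^\xi,\eta\rangle-\langle Y^\xi,\xi\rangle+\lambda\big(H(\eta)-H(\xi)\big).
\end{equation}
The triple $(\xi,\Gamma(\xi))$ is an equilibrium if and only if $G^\lambda(\xi,\eta)\le0$ for all $\eta\in\A$.

\section{Analysis of the regularized game}\label{sec:analysis}

Assumptions \ref{ass:data} and \ref{ass:entropy} are in force throughout this section.

\subsection{Preliminary results}
Controls that agree $\PP\otimes dt$-a.e.\ are indistinguishable, and we identify them. We give $\A$ the weak topology of $L^2(\Omega\times[0,T])$, and $\xi^n\to\xi$ refers to this topology. The set $\A$ lies in the separable closed subspace of $\cF_T\otimes\mathcal B([0,T])$-measurable functions.

\begin{lemma}\label{lem:compact}
The space $\A$ is compact and metrizable, and $H$ is upper semicontinuous on it.
\end{lemma}

\begin{proof}
The sets $\A_c:=\{\xi\in\A:H(\xi)\ge c\}$, $c\in\R$, are bounded and convex, and $\A$ is one of them. So both claims follow if each $\A_c$ is norm-closed. Let $\xi^n\in\A_c$ converge to $\zeta$ in norm and, after passing to a subsequence, a.e. The process $\ell_t:=\liminf_n\xi^n_t$ is adapted and nondecreasing. Put $\xi_t:=\ell_{t+}$ for $t<T$ and $\xi_T:=1$. Then $\xi\in\A$, because $\F$ is right-continuous. Each path of $\ell$ has at most countably many discontinuities, so $\xi=\ell=\zeta$ a.e. Finally, $H(\xi)=\lim_nH(\xi^n)\ge c$ by bounded convergence.
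\end{proof}

\begin{lemma}\label{lem:fixed}
Let $\xi^n\to\xi$ in $\A$. Let $D$ be the set of continuity points in $(0,T)$ of the nondecreasing function $t\mapsto\E[\xi_t]$, so that $[0,T]\setminus D$ is countable. Then:
\begin{enumerate}
\item $\E[Z\xi^n_t]\to\E[Z\xi_t]$ for every $t\in D$ and every integrable random variable $Z$;
\item $\langle Y,\xi^n\rangle\to\langle Y,\xi\rangle$ for every continuous process $Y$ with $\|Y\|<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Controls are bounded by $1$, so by linearity and density in $L^1$ we may assume $0\le Z\le1$. For small $h>0$, monotonicity and weak convergence give
\[
\limsup_n\E[Z\xi_t^n]\le\lim_n\frac1h\,\E\int_t^{t+h}Z\xi^n_s\,ds=\frac1h\,\E\int_t^{t+h}Z\xi_s\,ds\le\E[Z\xi_t]+\E[\xi_{t+h}-\xi_t].
\]
Averaging over $[t-h,t]$ instead gives $\liminf_n\E[Z\xi^n_t]\ge\E[Z\xi_t]-\E[\xi_t-\xi_{t-h}]$. Now let $h\downarrow0$.

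(2) Take a partition $0=t_0<t_1<\dots<t_{k+1}=T$ with $t_1,\dots,t_k\in D$, and consider the step process $\widetilde Y_t:=Y_0+\sum_{i=1}^k(Y_{t_i}-Y_{t_{i-1}})\one_{\{t>t_i\}}$. By (1),
\[
\langle\widetilde Y,\xi^n\rangle=\E[Y_0]+\sum_{i=1}^k\E\big[(Y_{t_i}-Y_{t_{i-1}})(1-\xi^n_{t_i})\big]\longrightarrow\langle\widetilde Y,\xi\rangle .
\]
Hence $\limsup_n|\langle Y,\xi^n\rangle-\langle Y,\xi\rangle|\le2\|Y-\widetilde Y\|$. The right-hand side tends to $0$ with the mesh of the partition, by uniform continuity of the paths and dominated convergence.
\end{proof}

\begin{lemma}\label{lem:gain}
The map $\Gamma:\A\to\cM$ is continuous. For each $\eta\in\A$, the function $G^0(\cdot,\eta)$ is continuous, and $G^\lambda(\cdot,\eta)$ is lower semicontinuous for all $\lambda\ge0$.
\end{lemma}

\begin{proof}
Let $\xi^n\to\xi$, and write $(m^n,\mu^n):=\Gamma(\xi^n)$ and $(m,\mu):=\Gamma(\xi)$. For test functions $\varphi$ on $\R^d$ and $\psi$ on $[0,T]\times\R^d$ as in \eqref{eq:wass}, we have
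\[
\int\varphi\,dm^n_t=\E[\varphi(X_t)(1-\xi^n_t)],\qquad\int\psi\,d\mu^n=\langle\psi(\cdot,X_\cdot),\xi^n\rangle .
\]
Since $\E[S]<\infty$, Lemma \ref{lem:fixed} applies. It gives $m^n_t\to m_t$ for all $t\in D$, and $\mu^n\to\mu$. Thus $\Gamma$ is continuous. Next,
\[
\|Y^{\xi^n}-Y^\xi\|\le\E\int_0^T|f(t,X_t,m^n_t)-f(t,X_t,m_t)|\,dt+\E\Big[\sup_{t\le T}|g(X_t,\mu^n)-g(X_t,\mu)|\Big].
\]
The first integrand tends to $0$ for $t\in D$. The supremum tends to $0$ for each $\omega$, because $g$ is uniformly continuous on the compact set $\{X_t(\omega):t\le T\}\times\{\mu,\mu^1,\mu^2,\dots\}$. By \eqref{eq:dom} and dominated convergence, $\|Y^{\xi^n}-Y^\xi\|\to0$. Using Lemma \ref{lem:fixed}(2) again, we get
\[
|G^0(\xi^n,\eta)-G^0(\xi,\eta)|\le2\|Y^{\xi^n}-Y^\xi\|+|\langle Y^\xi,\xi^n\rangle-\langle Y^\xi,\xi\rangle|\longrightarrow0 .
\]
The last claim follows from \eqref{eq:gain} and the upper semicontinuity of $H$.
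\end{proof}

\subsection{Existence of equilibria}

\begin{theorem}\label{thm:existence}
Let Assumptions \ref{ass:data} and \ref{ass:entropy} hold. Then the $\lambda$-SC-MFG has an equilibrium for every $\lambda\ge0$.
\end{theorem}

\begin{proof}
Suppose that it has none. Then the sets $\{\xi\in\A:G^\lambda(\xi,\eta)>0\}$, $\eta\in\A$, cover $\A$. They are open by Lemma \ref{lem:gain}. By Lemma \ref{lem:compact}, finitely many of them cover $\A$, say those of $\eta^1,\dots,\eta^N$. For $a$ in the simplex $\Delta:=\{a\in[0,1]^N:\sum_ia_i=1\}$, set
\[
\xi^a:=\sum_{i=1}^Na_i\eta^i\in\A,\qquad\gamma_i(a):=\max\{G^\lambda(\xi^a,\eta^i),0\}.
\]
Each $\gamma_i$ is continuous, since $a\mapsto G^0(\xi^a,\eta^i)$ is continuous by Lemma \ref{lem:gain} and $a\mapsto H(\xi^a)$ is continuous by bounded convergence. The covering property gives $\sum_j\gamma_j>0$ on $\Delta$. By Brouwer's theorem, there is $a\in\Delta$ with $a_i=\gamma_i(a)/\sum_j\gamma_j(a)$ for all $i$. In particular, $G^\lambda(\xi^a,\eta^i)>0$ whenever $a_i>0$. As $G^\lambda$ is concave in its second argument,
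\[
0=G^\lambda(\xi^a,\xi^a)\ge\sum_{i=1}^Na_i\,G^\lambda(\xi^a,\eta^i)>0,
\]
which is a contradiction.
\end{proof}

\subsection{Stability as the temperature vanishes}

\begin{theorem}\label{thm:stability}
Let Assumptions \ref{ass:data} and \ref{ass:entropy} hold. Let $0\le\lambda_n\to0$, and let $(\xi^n,m^n,\mu^n)$ be an equilibrium of the $\lambda_n$-SC-MFG. Then a subsequence converges in $\A\times\cM$ to an equilibrium of the $0$-SC-MFG. If that game has only one equilibrium, the whole sequence converges to it.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:compact} and \ref{lem:gain}, along a subsequence we have $\xi^n\to\xi$ and $(m^n,\mu^n)\to\Gamma(\xi)$. For each $\eta\in\A$, the inequality $G^{\lambda_n}(\xi^n,\eta)\le0$ gives
\[
G^0(\xi,\eta)=\lim_nG^0(\xi^n,\eta)\le\lim_n2\lambda_nT\sup|\cE|=0 .
\]
So $(\xi,\Gamma(\xi))$ is an equilibrium. Applying this to every subsequence proves the last claim.
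\end{proof}

\begin{remark}
This proof uses only the boundedness of $\cE$. Uniqueness holds under the monotonicity condition \cite[Assumption 3.7]{DDFX}. For $\lambda=0$, that condition says that maximizers are unique and that $G^0(\xi,\eta)+G^0(\eta,\xi)\ge0$ for all $\xi,\eta\in\A$. Two distinct equilibrium controls would make both terms negative. We thus recover both parts of \cite[Theorem 3.10]{DDFX}.
\end{remark}

\appendix

\section{Entropies with a jump at an endpoint}\label{sec:jumps}

Here $\cE:[0,1]\to\R$ is only bounded and concave. Let $\bar\cE$ be the continuous concave function on $[0,1]$ that agrees with $\cE$ on $(0,1)$. Then $\cE\le\bar\cE$, and we say that $\cE$ \emph{jumps} at $e\in\{0,1\}$ if $\cE(e)<\bar\cE(e)$. We write $\bar\cE'(e)$ for the one-sided derivative, which may equal $+\infty$ at $0$ and $-\infty$ at $1$.

\begin{theorem}\label{thm:jumps}
Let $\lambda>0$ and let $\cE$ be bounded and concave.
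\begin{enumerate}
\item If $\bar\cE'(e)$ is infinite at every jump $e$, then the $\lambda$-SC-MFG has an equilibrium for all data satisfying Assumption \ref{ass:data}.
\item Otherwise, it has no equilibrium when $g=0$ and $f$ is a suitable constant.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Theorem \ref{thm:existence} provides an equilibrium $(\xi,\Gamma(\xi))$ for the entropy $\bar\cE$. Let $\eta\in\A$ equal $1/2$ on $[0,T)$, and set
\[
Q^s_t:=\frac{\bar\cE((1-s)\xi_t+s\eta_t)-\bar\cE(\xi_t)}{s},\qquad s\in(0,1].
\]
The deviation to $(1-s)\xi+s\eta$ is not profitable, so $\lambda\,\E\int_0^TQ^s_t\,dt\le2\|Y^\xi\|$. The process $Q^1$ is bounded, and by concavity $Q^s$ increases as $s\downarrow0$. Its limit is $+\infty$ on the set of $(\omega,t)$ for which $t<T$ and $\cE$ jumps at $\xi_t(\omega)$. By monotone convergence, this set is $\PP\otimes dt$-null. Replacing $\bar\cE$ by $\cE$ therefore leaves the profit of $\xi$ unchanged, and it raises the profit of no other control. Hence $(\xi,\Gamma(\xi))$ is also an equilibrium for $\cE$.

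(2) Let $\cE$ jump at $e$, with $\bar\cE'(e)$ finite. Take $g=0$ and $f\equiv c$, where $c:=\lambda\bar\cE'(0)+1$ if $e=0$ and $c:=\lambda\bar\cE'(1)-1$ if $e=1$. Put
\[
u(z):=c(1-z)+\lambda\cE(z),\qquad v:=c(1-e)+\lambda\bar\cE(e).
\]
Concavity gives $u(z)\le v-|z-e|$, and the jump gives $u(e)<v$. Therefore $J^\lambda(\xi,m,\mu)=\E\int_0^Tu(\xi_t)\,dt<Tv$ for every $\xi\in\A$. On the other hand, the control equal to $z\in(0,1)$ on $[0,T)$ earns $Tu(z)$, which tends to $Tv$ as $z\to e$. So no control is optimal.
\end{proof}

For example, the function with $\cE(0)=0$ and $\cE(z)=1+z(1-z)$ for $z>0$ satisfies \cite[Assumption 2.3]{DDFX} and falls under case (2). Some condition at the endpoints is thus needed in \cite[Theorem 3.6]{DDFX}.

\end{document}
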